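# On the solution sets of mixed complementarity problems that admit artificial bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez showed that, under a nonlinear version of column sufficiency, artificial bounds that are inactive at some solution can be added to a mixed complementarity problem without creating false solutions. The possible shapes of the solution set under this hypothesis are studied. It is proved that, for continuous semialgebraic functions, the nonempty bounded solution sets are, up to semialgebraic homeomorphism, exactly the collapsible polyhedra. Each of them is obtained, on a cube of suitable dimension, from a quadratic function, and also from a quartic function whose Jacobians are row-sufficient. It is also proved that a nonempty closed set is the solution set of some continuous problem in which such bounds never create false solutions if, and only if, its intersection with every box is connected.

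**Keywords.** Mixed complementarity problem, sufficient matrices, artificial bounds, solution sets, collapsible polyhedra.

**AMS:** 90C33, 57Q10, 14P10

## 1 Introduction

A *box* is a nonempty product $B=B_1\times\dots\times B_n$ of closed intervals, which may be unbounded or reduced to points. Given $F=(f_1,\dots,f_n):B\to\mathbb R^n$, the *mixed complementarity problem* (MCP) asks for a point of

$$\mathrm{Sol}(F,B)=\{x\in B \mid f_i(x)(y_i-x_i)\ge 0\ \ \forall\, y\in B,\ i=1,\dots,n\}. \tag{1}$$

Thus, at a solution, $f_i(x)$ can be positive only if $x_i$ is the lower end of $B_i$, and negative only if $x_i$ is the upper end. If $F$ is continuous, the set (1) is closed. If, in addition, $B$ is bounded, it is nonempty [15]. Throughout the paper, the original problem is posed on a box $\Omega=\Omega_1\times\dots\times\Omega_n$, where $\Omega_i$ has ends $-\infty\le a_i<b_i\le\infty$.

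Andreani and Martínez [3] proposed to solve an unbounded MCP by adding artificial bounds and minimizing a smooth merit function of the bounded problem. The second step is justified if the Jacobians of $F$ are row-sufficient. (A matrix $M$ is *column-sufficient* if the inequalities $r_i[Mr]_i\le0$, $i=1,\dots,n$, can hold simultaneously only as equalities, and it is *row-sufficient* if $M^T$ is column-sufficient.) The first step is justified by the following hypothesis of [3].

**Assumption 1.** *If $x,y\in\Omega$ and none of the products $(x_i-y_i)(f_i(x)-f_i(y))$ is positive, then all of them are zero.*

Two classes of functions that satisfy Assumption 1 are given in [3]: monotone functions and affine functions with a column-sufficient matrix. For continuous functions of both classes the solution set is convex [12, 15], so it is topologically a ball when it is nonempty and bounded. However, the function

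$$f_i(x)=x_i^2\sum_{j\ne i}x_j^2,\qquad i=1,2,3, \tag{2}$$

satisfies Assumption 1 on $[0,1]^3$ and has row-sufficient Jacobians there, as we will see, while its solution set consists of three segments that meet at the origin. One is led to ask which shapes the solution set can have.

In Section 2 we consider the problems for which artificial bounds are harmless, whether or not Assumption 1 holds. For continuous functions, we prove that their nonempty solution sets are exactly the nonempty closed sets that have connected intersection with every box.

Sections 3 and 4 contain the main result, which concerns continuous semialgebraic functions and, in particular, polynomials. Under Assumption 1, the nonempty bounded solution sets are, up to semialgebraic homeomorphism, exactly the collapsible polyhedra. Collapsibility is proved in Section 3. In Section 4 we obtain every collapsible polyhedron from an explicit polynomial function on a cube of suitable dimension.

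In Section 5 we apply these results to the merit function of [3] and to unbounded problems. Earlier work is discussed in Section 6.

## 2 Problems that admit artificial bounds

We say that a bounded box $B\subset\Omega$ is *admissible* if it is a neighborhood, relative to $\Omega$, of some point of $\mathrm{Sol}(F,\Omega)$. This means that the artificial bounds are inactive at that point, which is Assumption 2 of [3]. We say that $F$ has the *truncation property* on $\Omega$ if

$$\mathrm{Sol}(F,B)\subset \mathrm{Sol}(F,\Omega)\quad\text{for every admissible box } B.$$

In that case, $\mathrm{Sol}(F,B)=\mathrm{Sol}(F,\Omega)\cap B$ for these boxes. By Theorem 1 of [3], *Assumption 1 implies the truncation property.*

A set is called *box-connected* if its intersection with every box is connected. The empty set is considered connected.

The first lemma extracts a sign condition from the truncation property.

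**Lemma 1.** *Assume that $F$ is continuous and has the truncation property on $\Omega$. Let $z\in\mathrm{Sol}(F,\Omega)$, $x\in\Omega$ and $x\ne z$. Then there exists $i$ such that $x_i\ne z_i$ and $(x_i-z_i)f_i(x)\ge0$.*

*Proof.* Let $I=\{i\mid x_i\ne z_i\}$ and suppose that the conclusion is false. Choose $\delta>0$ such that $\delta<|x_i-z_i|$ for all $i\in I$ and

$$(x_i-z_i)f_i(y)<0\quad\text{whenever } i\in I,\ y\in\Omega,\ \|y-x\|_\infty\le\delta. \tag{3}$$

For $i\in I$, put $c_i=x_i-\delta\,\mathrm{sign}(x_i-z_i)$. This number lies strictly between $z_i$ and $x_i$, so $a_i<c_i<b_i$. Define

$$B_i=\begin{cases}\Omega_i\cap[z_i-\delta,c_i]&\text{if }x_i>z_i,\\ \Omega_i\cap[c_i,z_i+\delta]&\text{if }x_i<z_i,\\ \Omega_i\cap[z_i-\delta,z_i+\delta]&\text{if }x_i=z_i.\end{cases}$$

The resulting box $B$ is a neighborhood of $z$ in $\Omega$, so it is admissible.

Let $B'=\{y\in B\mid y_i=c_i\ \forall\, i\in I\}$ and take $y\in\mathrm{Sol}(F,B')$. Since $\|y-x\|_\infty\le\delta$, (3) shows that $y$ satisfies the conditions (1) on $B$ for the indices in $I$. For the other indices, $B_i'=B_i$. Hence $y\in\mathrm{Sol}(F,B)$. But $f_i(y)\ne0$ and $a_i<y_i<b_i$ for $i\in I$, so $y\notin\mathrm{Sol}(F,\Omega)$. This contradicts the truncation property. □

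The next proof uses regularization, as in the connectedness theory of $P_0$-functions [14, 16].

**Lemma 2.** *If $F$ is continuous and has the truncation property on $\Omega$, then $Z=\mathrm{Sol}(F,\Omega)$ is box-connected.*

*Proof.* First let $B$ be admissible, and suppose that $Z\cap B$ is the union of two disjoint nonempty compact sets $Z_0$ and $Z_1$. Choose $z^0\in Z_0$ and $z^1\in Z_1$. There are disjoint neighborhoods $U_0,U_1$ of $Z_0,Z_1$ in $B$ and a continuous map $p:B\to\mathbb R^n$ such that $p=z^1$ on $U_0$ and $p=z^0$ on $U_1$.

For each positive integer $k$, let $x^k$ solve the MCP defined on $B$ by $F(x)+(x-p(x))/k$. The limit points of $\{x^k\}$ belong to $\mathrm{Sol}(F,B)=Z_0\cup Z_1$. Therefore some $x^k$ lies in $U_0\cup U_1$, say in $U_0$. Taking $y=z^1$ in (1), we get

$$(x^k_i-z^1_i)f_i(x^k)\le-(x_i^k-z_i^1)^2/k,\qquad i=1,\dots,n.$$

By Lemma 1, $x^k=z^1\in U_1$, a contradiction. So $Z\cap B$ is connected.

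Now let $B$ be any box and let $z,z'\in Z\cap B$. Let $C$ be the smallest box containing $z$ and $z'$. For $\delta>0$, the box $C^\delta=\{x\in\Omega\mid \mathrm{dist}_\infty(x,C)\le\delta\}$ is admissible. Thus $Z\cap C$ is the intersection of the nested compact connected sets $Z\cap C^\delta$, and so it is connected. Since $z,z'\in Z\cap C\subset Z\cap B$, the proof is complete. □

We now show that the truncation property imposes no other restriction on the solution set, even for smooth functions.

**Theorem 1.** *For a nonempty closed set $Z\subset\Omega$, the following are equivalent.*

*(a) $Z=\mathrm{Sol}(F,\Omega)$ for some continuous $F$ with the truncation property on $\Omega$.*

*(b) $Z$ is box-connected.*

*(c) There exists $F:\mathbb R^n\to\mathbb R^n$ of class $C^\infty$ such that $\mathrm{Sol}(F,B)=Z\cap B$ for every box $B$ that meets $Z$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Lemma 2. Assume (b) and let $U=\mathbb R^n\setminus Z$. If $U$ is empty, take $F=0$. Otherwise we construct $F$ one component at a time.

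For $0\le k\le n$, $w\in\mathbb R^k$, $x\in U$ and $\delta>0$, consider the box

$$C(x,w,\delta)=\{y\in\mathbb R^n\mid \mathrm{sign}(w_i)(x_i-y_i)\le\delta\ \text{ for } i\le k,\quad |x_i-y_i|\le\delta\ \text{ for } i>k\},$$

where $\mathrm{sign}(0)=0$. We say that $w$ *separates at* $x$ if this box misses $Z$ for some $\delta>0$. Since $Z$ is closed, the empty vector ($k=0$) separates at every $x\in U$.

Separation is an open condition on $(x,w)$. In fact, if $\|x'-x\|_\infty\le\delta/2$ and $w_i'$ has the sign of $w_i$ whenever $w_i\neq0$, then $C(x',w',\delta/2)\subset C(x,w,\delta)$.

Suppose that $k<n$ and that $C(x,w,\delta)$ misses $Z$. We claim that

$$T=\{t\in\mathbb R\mid (w,t)\text{ separates at }x\}$$

is nonempty and convex. The set $Z\cap C(x,(w,0),\delta)$ is connected and has no point with $|y_{k+1}-x_{k+1}|\le\delta$. So either all its points satisfy $y_{k+1}<x_{k+1}-\delta$, and then $1\in T$, or all its points satisfy $y_{k+1}>x_{k+1}+\delta$, and then $-1\in T$. Moreover, for every $\eta>0$,

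$$C(x,(w,0),\eta)=C(x,(w,1),\eta)\cup C(x,(w,-1),\eta).$$

Hence $0\in T$ if, and only if, both $1$ and $-1$ belong to $T$. As membership in $T$ depends only on the sign of $t$, the set $T$ is $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$. This proves the claim.

Suppose that $g_1,\dots,g_k\in C^\infty(U)$ have been found such that $(g_1(x),\dots,g_k(x))$ separates at each $x\in U$. By the claim and by openness, each point of $U$ has a neighborhood on which this vector can be extended by a constant last component so that it still separates. Combining these constants with a smooth partition of unity and using the convexity of $T$, we obtain $g_{k+1}$.

After $n$ steps we have a smooth map $G=(g_1,\dots,g_n)$ with the following property:

$$\text{for all }x\in U\text{ and }z\in Z,\text{ there exists }i\text{ such that }g_i(x)(x_i-z_i)>0. \tag{4}$$

Let $\{\varphi_j\}_{j\ge1}$ be a locally finite smooth partition of unity on $U$ with compact supports, and extend each $\varphi_jG$ by zero to $\mathbb R^n$. Choose $\varepsilon_j>0$ such that the derivatives of $\varepsilon_j\varphi_jG$ of orders $0,\dots,j$ are bounded by $2^{-j}$. Then $F=\sum_j\varepsilon_j\varphi_jG$ is of class $C^\infty$, vanishes on $Z$, and is a positive multiple of $G$ at each point of $U$.

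Let $B$ be a box containing a point $z\in Z$. The points of $Z\cap B$ solve the MCP on $B$ because $F$ vanishes there. By (4), the points of $B\setminus Z$ violate (1) for $y=z$. So (c) holds. □

## 3 Collapsibility of the solution set

We recall some piecewise linear (PL) topology from [18, 22]. All polyhedra are compact and nonempty. An *elementary collapse* passes from a polyhedron $P=P'\cup W$ to $P'$, where $W$ is a PL ball of dimension $m$ and $W\cap P'$ is a PL ball of dimension $m-1$ contained in $\partial W$. For example, in a complex of convex polytopes one can delete a polytope together with a *free* facet, that is, a facet that is a proper face of no other polytope. A polyhedron is *collapsible* if finitely many elementary collapses reduce it to a point. This property is invariant under PL homeomorphisms. It implies contractibility, but the converse is false [23].

We use two standard facts.

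**(P1)** A collapsible polyhedron collapses to any one of its points. It has a triangulation that can be reduced to a vertex by successively deleting a simplex together with a free facet.

**(P2)** If $W,W'$ are PL balls of dimension $m$ and $D\subset\partial W$, $D'\subset\partial W'$ are PL balls of dimension $m-1$, then every PL homeomorphism $D\to D'$ extends to a PL homeomorphism $W\to W'$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We need two theorems about these objects.

**(S1)** If $S$ is compact and semialgebraic and $g:S\to\mathbb R$ is continuous and semialgebraic, there exist a finite simplicial complex $K$ and a semialgebraic homeomorphism $\varphi:|K|\to S$ such that $g\circ\varphi$ is affine on each simplex. See [19] and Chapter 4 of [11].

**(S2)** Two polyhedra that are semialgebraically homeomorphic are PL homeomorphic [20].

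The following lemma belongs to the theory of maps with collapsible fibers developed by Cohen [10]. We give a direct proof.

**Lemma 3.** *Let $K$ be a finite simplicial complex and let $h:|K|\to\mathbb R$ be affine on each simplex. If $h(|K|)$ is an interval and $h^{-1}(t)$ is collapsible for all $t$ in this interval, then $|K|$ is collapsible.*

*Proof.* Let $t_0<\dots<t_N$ be the values of $h$ at the vertices. We may assume $N\ge1$. Choose $t_{j-1}<r_j<s_j<t_j$ for $j=1,\dots,N$, and put $s_0=t_0$, $r_{N+1}=t_N$. Then $|K|$ is the union of the sets

$$X_j=h^{-1}([s_j,r_{j+1}]),\quad j=0,\dots,N,\qquad Y_j=h^{-1}([r_j,s_j]),\quad j=1,\dots,N.$$

Let $K_j$ be the set of simplices $\sigma$ such that $h(\sigma)\supset[t_{j-1},t_j]$.

For $j<N$, take the simplices $\sigma\in K_{j+1}$ in order of decreasing dimension. Delete from $X_j$ the polytope $\sigma\cap h^{-1}([t_j,r_{j+1}])$ together with its facet $\sigma\cap h^{-1}(r_{j+1})$, which is free at that moment. This removes the part of $X_j$ above the level $t_j$. The part below is removed in the same way. Thus each $X_j$ collapses to $h^{-1}(t_j)$, and so it is collapsible.

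The cells of $Y_j$ are $\sigma\cap h^{-1}(r_j)$, $\sigma\cap h^{-1}(s_j)$ and $\sigma\cap Y_j$, for $\sigma\in K_j$. They have the same face relations as the cells of $A\times[0,1]$, where $A=h^{-1}(r_j)$. Passing to barycentric subdivisions, we obtain a PL homeomorphism $Y_j\to A\times[0,1]$ that sends the levels $r_j$ and $s_j$ to the two ends.

Triangulate $A$ as in (P1), with final vertex $v$. Each deletion of a pair $(\sigma,\tau)$ in $A$ gives a deletion of $(\sigma\times[0,1],\tau\times[0,1])$ in the product. Hence $A\times[0,1]$ collapses to $(A\times\{0,1\})\cup(\{v\}\times[0,1])$. These collapses can be performed in $|K|$, because the other pieces meet $Y_j$ only in its ends.

Therefore $|K|$ collapses to the disjoint polyhedra $X_0,\dots,X_N$, joined in a chain by $N$ arcs. By (P1), we can collapse $X_0$ to its point on the first arc, that arc to its end in $X_1$, then $X_1$ to its point on the second arc, and so on, until one point remains. □

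**Theorem 2.** *Assume that $F$ is continuous and semialgebraic and has the truncation property on $\Omega$. Let $B$ be a bounded box that meets $\mathrm{Sol}(F,\Omega)$. Then $\mathrm{Sol}(F,\Omega)\cap B$ is semialgebraically homeomorphic to a collapsible polyhedron. In particular, this is true of $\mathrm{Sol}(F,\Omega)$ when it is nonempty and bounded.*

*Proof.* The set $\mathrm{Sol}(F,\Omega)\cap B$ is nonempty, compact and semialgebraic. By Lemma 2, it is box-connected. We prove, by induction on $n$, that every $S\subset\mathbb R^n$ with these four properties satisfies the conclusion.

If $n=1$, then $S$ is a point or a segment. If $n>1$, apply (S1) to $g(x)=x_n$ and put $h=g\circ\varphi$. Since $S$ is connected, $h(|K|)$ is an interval. For $t$ in this interval, the polyhedron $h^{-1}(t)$ is semialgebraically homeomorphic to $\{x\in S\mid x_n=t\}$. Regarded as a subset of $\mathbb R^{n-1}$, this slice has the same four properties. By the inductive hypothesis and (S2), $h^{-1}(t)$ is collapsible. By Lemma 3, so is $|K|$. □

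## 4 Polynomial problems with prescribed solution sets

In this section we prove the converse of Theorem 2. We first represent a collapsible polyhedron as a special union of faces of a cube. Then we define a function that has this union as its solution set.

*Towers* are defined recursively. The one-point cube $[0,1]^0$ is a tower. If $Z\subset[0,1]^n$ is a tower and $C$ is a nonempty face of $[0,1]^n$, possibly the whole cube, then

$$(Z\times\{0\})\cup\big((Z\cap C)\times[0,1]\big)\subset[0,1]^{n+1} \tag{5}$$

is a tower. We identify $x$ with $(x,0)$, so that (5) contains $Z$. Every tower is a union of faces of its cube.

Towers are finite CAT(0), or median, cube complexes in their standard coordinates [4]. It is known that collapsible polyhedra have cubulations of this kind; see Mai and Tang [17] and van de Vel [21]. Lemmas 4 and 5 prove this in the form that we need. The use of one coordinate for each face in Lemma 4 parallels a construction of Adiprasito and Funar [2].

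**Lemma 4.** *Let $Z\subset[0,1]^n$ be a tower and let $D\subset Z$ be a nonempty union of faces. There exist a tower $Z'\supset Z$ and a PL homeomorphism*

$$\psi:Z'\to (Z\times\{0\})\cup(D\times[0,1])$$

*such that $\psi(x)=(x,0)$ for $x\in Z$ and $\psi^{-1}(D\times[0,1])$ is a union of faces.*

*Proof.* List all the nonempty faces $Q_1,\dots,Q_N$ of $[0,1]^n$ contained in $D$, in order of nondecreasing dimension. Put $Z_0=Z$. Obtain $Z_k$ from $Z_{k-1}$ by (5), with a new coordinate $t_k$, using the face

$$C_k=\{(x,t_1,\dots,t_{k-1})\in[0,1]^{n+k-1}\mid x\in Q_k,\ \ t_j=0\text{ whenever }Q_j\not\subset Q_k\}.$$

Write $U_k=Z_{k-1}\cap C_k$ and $W_k=U_k\times[0,1]$. Then $Z_k=Z_{k-1}\cup W_k$ and $Z_{k-1}\cap W_k=U_k$. We claim that

$$U_k=Q_k\cup\bigcup\{W_j\mid Q_j\text{ is a proper face of }Q_k\}. \tag{6}$$

At a point of $W_j$ we have $x\in Q_j$, and $t_i\ne0$ only if $Q_i\subset Q_j$. So the right-hand side is contained in $U_k$. Conversely, a point of $U_k$ with $t=0$ belongs to $Q_k$. If $t\neq0$, let $j$ be the last index such that $t_j\ne0$. Then the point belongs to $Z_j\setminus Z_{j-1}\subset W_j$, and $Q_j$ is a proper face of $Q_k$. This proves (6).

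Put $\psi(x)=(x,0)$ on $Z$. Suppose that $\psi$ has been extended to a PL embedding of $Z_{k-1}$ with $\psi(W_j)=Q_j\times[0,1]$ for $j<k$. By (6),

$$\psi(U_k)=(Q_k\times\{0\})\cup(\partial Q_k\times[0,1]).$$

This is a PL ball of dimension $\dim Q_k$ in the boundary of $Q_k\times[0,1]$. By the ordering of the faces, it is also the intersection of $Q_k\times[0,1]$ with $\psi(Z_{k-1})$. In particular, $U_k$ and $W_k$ are PL balls. By (P2), $\psi$ extends to a PL embedding of $Z_k$ with $\psi(W_k)=Q_k\times[0,1]$.

Finally, take $Z'=Z_N$. The set $\psi^{-1}(D\times[0,1])=W_1\cup\dots\cup W_N$ is a union of faces. □

**Lemma 5.** *Every collapsible polyhedron is PL homeomorphic to a tower.*

*Proof.* Take a triangulation $K$ as in (P1). We prove, by induction on the number of simplices, that there is a PL homeomorphism of $|K|$ onto a tower that sends each simplex onto a union of faces. This is clear if $K$ is a vertex.

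Otherwise, let $K'$ be obtained from $K$ by the first deletion, of a simplex $\sigma$ of dimension $m$ and its free facet $\tau$. Let $\varphi:|K'|\to Z$ be given by the inductive hypothesis. The set $\Lambda=\sigma\cap|K'|$ is the union of the facets of $\sigma$ other than $\tau$. Hence $D=\varphi(\Lambda)$ is a union of faces and a PL ball of dimension $m-1$.

By Lemma 4, there is a tower $Z'=Z\cup W$, where $W$ is a union of faces and a PL ball of dimension $m$, with $W\cap Z=D\subset\partial W$. By (P2), $\varphi$ extends to a PL homeomorphism $|K|\to Z'$ such that $\varphi(\sigma)=W$.

It remains to consider $\varphi(\tau)$, which is the closure of $\partial W\setminus D$. The boundary $\partial W$ is the union of the faces of dimension $m-1$ that lie in exactly one $m$-dimensional face of $W$. The ball $D$ is the union of some of them, and $\varphi(\tau)$ is the union of the others. □

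We now describe a tower by equations. Call the functions $x_i$ and $1-x_i$ *literals*. If the step (5) introduces the coordinate $x_j$, it adds the equations $x_j\,\ell(x)=0$, where $\ell$ runs over the literals in $x_1,\dots,x_{j-1}$ that vanish on $C$. Therefore every tower has the form

$$Z=\{x\in[0,1]^n\mid \ell_e(x)\ell'_e(x)=0\ \ \forall\, e\in E\},$$

where $E$ is a finite set, $\ell_e(x)=x_{j(e)}$, and $\ell'_e$ is a literal in a variable of index smaller than $j(e)$. Define

$$\mu_e=\ell_e\ell_e',\qquad d^e=\nabla\ell_e+\nabla\ell'_e .$$

The constant vector $d^e$ has exactly two nonzero entries. They are equal to $\pm1$, and the last one is $d^e_{j(e)}=1$. For $p=1,2$, let

$$F_p(x)=\sum_{e\in E}\mu_e(x)^p\,d^e. \tag{7}$$

This is a polynomial function of degree at most $2p$. The example (2) is $F_2$ for the equations $x_2x_1=x_3x_1=x_3x_2=0$.

**Lemma 6.** *Let $Z\subset[0,1]^n$ be a tower, $n\ge1$. For $p=1,2$, we have $\mathrm{Sol}(F_p,[0,1]^n)=Z$, and $F_p$ satisfies Assumption 1 on $[0,1]^n$. Moreover, $F_2'(x)$ is row-sufficient for all $x\in[0,1]^n$.*

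*Proof.* Write $F=F_p$.

(1) *Solution set.* The function $F$ vanishes on $Z$. Let $x\in[0,1]^n\setminus Z$, and let $j$ be the largest value of $j(e)$ among the $e$ with $\mu_e(x)>0$. Then $x_j>0$. For all these $e$ we have $d_j^e\in\{0,1\}$, and $d^e_j=1$ at least once. So $f_j(x)>0$, and $x$ is not a solution.

(2) *Assumption 1.* Suppose that $(x_i-y_i)(f_i(x)-f_i(y))\le0$ for all $i$. Then we can choose $s\in\{-1,1\}^n$ such that

$$s_i(x_i-y_i)\ge0\quad\text{and}\quad s_i(f_i(x)-f_i(y))\le0,\qquad i=1,\dots,n.$$

Consequently,

$$-\|F(x)-F(y)\|_1=\langle s,F(x)-F(y)\rangle=\sum_{e\in E}\big(\mu_e(x)^p-\mu_e(y)^p\big)\langle s,d^e\rangle. \tag{8}$$

Each $\langle s,d^e\rangle$ is $2$, $0$ or $-2$. If it is $2$, the two nonzero entries of $d^e$ agree with the corresponding entries of $s$. Then $\ell_e(x)\ge\ell_e(y)\ge0$ and $\ell_e'(x)\ge\ell_e'(y)\ge0$, so $\mu_e(x)\ge\mu_e(y)$. If it is $-2$, the same argument gives $\mu_e(x)\le\mu_e(y)$. Hence all the terms of the sum in (8) are nonnegative. It follows that $F(x)=F(y)$, and Assumption 1 holds.

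(3) *Row sufficiency.* Let $p=2$ and $r\in\mathbb R^n$. Then

$$F'(x)^Tr=\sum_{e\in E'}2\mu_e(x)\,\langle d^e,r\rangle\,\big(\ell'_e(x)\nabla\ell_e+\ell_e(x)\nabla\ell'_e\big), \tag{9}$$

where $E'$ is the set of those $e$ such that $\ell_e(x)>0$, $\ell_e'(x)>0$ and $\langle d^e,r\rangle\ne0$. If $E'$ is empty, then $F'(x)^Tr=0$.

Otherwise, among the indices $k$ such that $d^e_k\ne0$ for some $e\in E'$, choose one that maximizes $|r_k|$. Let $e\in E'$ with $d_k^e\ne0$. The nonzero number $\langle d^e,r\rangle$ is the sum of $d_k^er_k$ and a term of absolute value at most $|r_k|$. Therefore $d^e_kr_k\langle d^e,r\rangle>0$. The $k$-th entry of the last factor in (9) is a positive multiple of $d^e_k$, and it is zero for those $e$ with $d_k^e=0$. So $r_k[F'(x)^Tr]_k>0$.

We have proved that, for every $r$,

$$F'(x)^Tr=0\quad\text{or}\quad r_k[F'(x)^Tr]_k>0\ \text{ for some }k. \tag{10}$$

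Thus $F'(x)$ is row-sufficient. □

We can now state the classification.

**Theorem 3.** *For a nonempty compact polyhedron $P$, the following are equivalent.*

*(a) $P$ is collapsible.*

*(b) $P$ is PL homeomorphic to $\mathrm{Sol}(F,[0,1]^n)$, for some $n$ and some polynomial function $F$ of degree at most $2$ that satisfies Assumption 1 on $[0,1]^n$.*

*(c) $P$ is PL homeomorphic to $\mathrm{Sol}(F,[0,1]^n)$, for some $n$ and some polynomial function $F$ of degree at most $4$ that satisfies Assumption 1 on $[0,1]^n$ and has a row-sufficient Jacobian at every point of this cube.*

*(d) $P$ is semialgebraically homeomorphic to $\mathrm{Sol}(F,\Omega)$, for some $n$, some $\Omega\subset\mathbb R^n$ and some continuous semialgebraic $F$ with the truncation property on $\Omega$.*

*Proof.* If $P$ is a point, (b) and (c) hold with $n=1$ and $F(x)=x$. In all other cases, (a) implies (b) and (c) by Lemmas 5 and 6. Each of (b) and (c) implies (d), since Assumption 1 implies the truncation property and PL maps of compact polyhedra are semialgebraic. Finally, (d) implies (a) by Theorem 2 and (S2). □

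The degree in (b) cannot be lowered. Indeed, if $x$ and $y$ are solutions, (1) and Assumption 1 imply that, for each $i$, either $x_i=y_i$ or $f_i(x)=f_i(y)=0$. When $F$ is affine, it follows that the segment between $x$ and $y$ consists of solutions. So only convex sets occur in degree one.

## 5 Consequences for the reformulation and for unbounded problems

For bounded $\Omega$ and $\rho>0$, the reformulation of [3] is

$$\text{Minimize }\ \|F(x)-u+v\|_2^2+\rho\big[\langle x-a,u\rangle^2+\langle b-x,v\rangle^2\big]\quad\text{subject to } x\in\Omega,\ u\ge0,\ v\ge0. \tag{11}$$

The proof of Theorem 3 of [3] shows that the objective function vanishes at every KKT point where $F'(x)$ is row-sufficient. Its feasible zeros are the points

$$(x,\ \max\{F(x),0\},\ \max\{-F(x),0\}),\qquad x\in\mathrm{Sol}(F,\Omega).$$

Consider polynomial functions that satisfy Assumption 1 and have row-sufficient Jacobians on $\Omega$. By Theorem 3, the corresponding sets of KKT points of (11) are, up to semialgebraic homeomorphism, exactly the collapsible polyhedra.

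For instance, every finite tree occurs. So does the cone over any polyhedron, so that there is no restriction on the local PL structure of the solution set. On the other hand, contractibility is not enough. The dunce hat, obtained by a suitable identification of the three sides of a triangle, is contractible but not collapsible, whereas its product with $[0,1]$ is collapsible [23]. Thus the dunce hat does not occur, but its product with a segment does.

Artificial bounds are intended for unbounded problems, such as systems of equations and nonlinear complementarity problems. The same solution sets appear there if piecewise polynomial functions are allowed.

**Theorem 4.** *Let $P$ be a collapsible polyhedron. There exist $n$ and a continuously differentiable semialgebraic function $F:\mathbb R^n\to\mathbb R^n$ such that Assumption 1 holds on $\mathbb R^n$, all the Jacobians of $F$ are row-sufficient, and $\mathrm{Sol}(F,\Omega)$ is PL homeomorphic to $P$ for every box $\Omega\supset[0,1]^n$.*

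*Proof.* If $P$ is a point, take $F(x)=x$. Otherwise, let $Z\subset[0,1]^n$ be a tower given by Lemma 5. With $\theta(t)=\max\{t,0\}^2$, define $F=G+H$, where

$$G(x)=\sum_{e\in E}\theta(\ell_e(x))\,\theta(\ell'_e(x))\,d^e,\qquad H_i(x)=\theta(x_i-1)-\theta(-x_i).$$

If $x_i>1$, all the terms of $G$ with $d_i^e=-1$ vanish, so $f_i(x)>0$. Similarly, $f_i(x)<0$ if $x_i<0$. Hence all solutions lie in $[0,1]^n$, where $F=F_2$. Part (1) of the proof of Lemma 6 then gives $\mathrm{Sol}(F,\Omega)=Z$.

Part (2) of that proof applies because $\theta$ is nonnegative and nondecreasing. The sum in (8) acquires the additional term $\langle s,H(x)-H(y)\rangle$, which is nonnegative.

The gradient of $\theta(\ell_e)\theta(\ell_e')$ coincides with that of $\mu_e^2$ where both literals are positive, and it vanishes elsewhere. So (9) and (10) hold for $G$ at every point of $\mathbb R^n$. Suppose that $r_i[F'(x)^Tr]_i\le0$ for all $i$. Since $H'(x)$ is diagonal and nonnegative, (10) gives $G'(x)^Tr=0$. The products are then equal to $[H'(x)]_{ii}\,r_i^2\ge0$, so all of them are zero. □

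## 6 Final remarks

Two kinds of results on solution sets are closest to ours. Cottle, Pang and Venkateswaran [12] proved that a matrix is column-sufficient exactly when all the associated linear complementarity problems have convex solution sets. For continuous $P_0$-functions, a class that contains the continuous functions satisfying Assumption 1, nonempty bounded solution sets are known to be connected [14, 15, 16]. Theorem 3 gives the exact answer between these two conclusions for semialgebraic functions under Assumption 1. We are not aware of an earlier classification for this class.

Closed box-connected sets have been studied in other fields. They appear as the suns of the maximum norm in approximation theory [7] and as the weakly convex sets of Bandelt, Chepoi, Dress and Koolen [5]. Collapsibility was proved for CAT(0) cube complexes by Adiprasito and Benedetti [1] and for the cube complexes of ample classes by Chalopin, Chepoi, Moran and Warmuth [9]. The latter is the cubical case of the geometric statement in the proof of Theorem 2. Induction on connected coordinate slices was used by Basu, Gabrielov and Vorobjov [6] to show that certain definable sets are cells.

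Two of our devices are classical. The partition of unity step in Theorem 1 is the selection argument of Browder [8]. The estimate (8) is of the type that relates order preservation to contraction in the $\ell_1$ norm; see Crandall and Tartar [13].

The two characterizations have different scopes. Theorem 1 describes the solution sets themselves, but the function constructed there is not claimed to satisfy Assumption 1. Theorem 3 covers Assumption 1, but it describes the sets up to homeomorphism, and the number of variables in the construction can be large. It would be interesting to know how many variables a given polyhedron requires, and whether the degree $4$ in part (c) can be reduced.
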